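\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ra}{r_{\mathrm{act}}}
\newcommand{\rp}{r_{\mathrm{pas}}}
\newcommand{\Ra}{\mathcal{R}_{\mathrm{act}}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{pas}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Minimax Rates for Query-augmented Metric Learning\\ with Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many pairwise constraints are needed to learn a Mahalanobis metric that separates $K$ clusters when unlabeled instances are available. For a metric with $D$ parameters and a budget of $B$ constraints, the existing error bound for query-augmented metric learning has order $D/B$, the same order as without augmentation. We give an active procedure that uses $n$ instances and has error $D/n+\sqrt{KD}/B$ for $K\le D$, up to logarithmic factors. This rate is minimax optimal up to logarithmic factors, for diagonal and for unrestricted metrics, at all budgets up to $\exp(cD^{1/8})$. For randomly selected pairs we obtain the same bound with $\sqrt{KD}/B$ replaced by $\min\{D/B,\,K\sqrt D/B,\,(KD/B^2)^{1/3}\}$, and we show that all three regimes are unavoidable for diagonal metrics. Active selection therefore beats random selection by a polynomial factor. The procedures tolerate outliers, but they are not computationally efficient.
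\end{abstract}

\section{Introduction}
In many clustering tasks the instances are plentiful, but the notion of similarity has to be learned from an expert who is shown two instances at a time. Each answer has a cost. The answers are also strongly dependent, since they all come from one partition of the data, and a learner should be able to profit from this dependence.

Learning a Mahalanobis metric from similar and dissimilar pairs goes back to \cite{xing}. The methods of \cite{basu,xiong} select the pairs actively, by comparing instances with representatives of the clusters found so far. Deng, Yuan, Fu and Qu \cite{deng} add an augmentation step, in which the labels of unqueried pairs are inferred and then used to train the metric. Their Theorem~1, in the spirit of the compatibility framework of \cite{bb}, controls the error through the growth function of the metrics compatible with the unlabeled data. They bound this growth function by that of the whole class. For a metric with $D$ parameters that fits $B$ constraints, the resulting error is $D/B$ up to a logarithm. In dimension $p$ they take $D=p+1$, which is the count for diagonal metrics. They also compare active and random selection through a posterior divergence.

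However, the rate $D/B$ can already be attained from labeled pairs alone \cite{hanneke}, so the order of the gain from augmentation is left open. Other analyses of metric learning \cite{verma,cao,jain,alishahi} treat norm constraints, low rank or label noise, and their rates do not exploit a partition into $K$ groups. Work on same-cluster queries \cite{ashtiani,bressan20,bressan21} does use the partition, but it aims at exact recovery, and with an unknown metric its query bounds are exponential in $p$. There is also an elementary baseline. Assigning each instance to its nearest representative is a linear rule with $K(p+1)$ parameters, so standard theory predicts pair labels with error about $Kp/B$. This gives nothing for diagonal metrics, and nothing for unrestricted metrics once $K\ge p$.

In this paper we determine the best possible rate up to logarithmic factors, including its dependence on the number of clusters. With enough unlabeled instances, active queries reduce the error from $p/B$ to $\sqrt{Kp}/B$ for diagonal metrics, and from $p\min\{K,p\}/B$ to $p\sqrt K/B$ for unrestricted metrics, as long as $K\le D$. Every pairwise query is charged to the budget, including those spent on finding the cluster of an instance. We prove matching lower bounds. We also determine the rate of random selection for diagonal metrics, which can be worse by a factor of $\sqrt K$.

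Several of our tools are borrowed. The candidate lists of Section~\ref{sec:lists} adapt the disambiguation argument of \cite{ahhm} to a version of Natarajan shattering \cite{natarajan} restricted to a graph on the labels. To count the lists we rescale the constraints, as in Forster's method \cite{forster}, using the reweighting lemma of \cite{cohen}. We then bound a projected sign vector in the maximum norm, a device familiar from $\ell_1$ row sampling \cite{cp}. Repeated halving of label lists is used in \cite{hmms} for learning with bandit feedback. Our contribution is to tie the cost of a list to the number of edges in the label graph, to choose these graphs according to the cluster sizes, and to construct the matching hard instances.

Section~\ref{sec:notation} sets up the problem. Section~\ref{sec:method} describes the augmentation method, and Section~\ref{sec:alg} gives the active algorithm in full. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:disc} discusses their limitations. All proofs are in the Supplementary Materials at the end.

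\section{Notation and Background}\label{sec:notation}
Let $(\bm x_i,\ell_i)$, $i\in[n]=\{1,\dots,n\}$, be independent draws from a distribution $P$ on $\R^p\times[K]$, where $n,K\ge2$. Only the $\bm x_i$ are observed. A query on the pair $(i,j)$ returns $y_{ij}=\ind\{\ell_i=\ell_j\}$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

The class $\cA$ of metric matrices is one of the following:
\begin{itemize}[nosep]
\item \emph{diagonal}: the diagonal positive semidefinite matrices, with $D=p+1$;
\item \emph{unrestricted}: all positive semidefinite matrices, with $D=p(p+1)/2+1$.
\end{itemize}
Write $\|\bm v\|_A^2=\bm v^\top A\bm v$. As in \cite{deng}, a metric is judged by the classifier $h_A(\bm x,\bm x')=\ind\{\|\bm x-\bm x'\|_A\le1\}$ and its error on two independent draws,
\[
e(A)=\Pr\big(h_A(\bm x,\bm x')\ne\ind\{\ell=\ell'\}\big).
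\]
The functions $\tau-\|\bm x-\bm x'\|_A^2$, with $\tau\in\R$ and $A\in\cA$, lie in a linear space of dimension $D$. By Sauer's lemma,
\begin{equation}\label{eq:sauer}
\text{the classifiers $h_A$ label any $T$ pairs in at most $(T+1)^D$ ways.}
\end{equation}
We assume that some metric separates the clusters once a fraction $\nu\ge0$ of outliers is removed.
\begin{enumerate}
\item[(I)] There are $A^*\in\cA$ and $G\subseteq\R^p\times[K]$ with $P(G)\ge1-\nu$ such that $h_{A^*}(\bm x,\bm x')=\ind\{\ell=\ell'\}$ for almost every pair of draws from $G$.
\end{enumerate}
For $\nu=0$ this says that $e(A^*)=0$. We assume nothing about margins, norms, cluster sizes or the distribution within a cluster, and $\nu$ is not known to the learner.

A procedure sees $\bm x_1,\dots,\bm x_n$, makes at most $B\ge1$ queries and returns $\hat A\in\cA$. It may be randomized. An \emph{active} procedure may choose each query using everything seen so far. A \emph{passive} procedure chooses its index pairs independently of the data, as random selection does. We denote by $\Ra(n,B)$ and $\Rp(n,B)$ the corresponding minimax risks $\inf\sup_P\E\,e(\hat A)$, where $P$ ranges over the distributions satisfying (I) with $\nu=0$. The two rates of this paper are
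\begin{equation}\label{eq:rates}
\ra=\min\Big\{1,\frac DB,\frac{\sqrt{KD}}B\Big\},\qquad
\rp=\min\Big\{1,\frac DB,\frac{K\sqrt D}B,\Big(\frac{KD}{B^2}\Big)^{1/3}\Big\}.
\end{equation}
They satisfy $1/B\le\ra\le\rp$, and both equal $\min\{1,D/B\}$ when $K>D$.

\section{Methodology}\label{sec:method}
Our procedures infer a label $\hat y_{ij}$ for every pair of instances and then fit the metric to these augmented constraints:
\begin{equation}\label{eq:fit}
\hat A\in\argmin_{A\in\cA}\ \sum_{i\ne j}\ind\{h_A(\bm x_i,\bm x_j)\ne\hat y_{ij}\}.
\end{equation}
They use only the first $\min\{n,BD\}$ instances, and in describing them we write $n$ for this number.

\subsection{Candidate lists from unlabeled instances}\label{sec:lists}
Let $\cH$ be the set of maps $f:[n]\to[K]\cup\{*\}$ for which some $A\in\cA$ satisfies
\[
h_A(\bm x_i,\bm x_j)=\ind\{f(i)=f(j)\}\quad\text{whenever } f(i)\ne*\text{ and } f(j)\ne* .
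\]
These are the clusterings compatible with the unlabeled data, with $*$ marking outliers. The set $\cH$ is invariant under renaming the labels.

Fix a simple graph $R$ on $[K]$. Its edges are the pairs of labels that we wish to tell apart. A \emph{cube} consists of a set $I\subseteq[n]$ and an edge $\alpha_i$ of $R$ for each $i\in I$. A family $F\subseteq\cH$ \emph{contains} the cube if, for every choice of endpoints $a_i\in\alpha_i$, some $f\in F$ has $f(i)=a_i$ for all $i\in I$. Let $s(F)$ be the number of cubes contained in $F$. The empty cube shows that $s(F)\ge1$ when $F\neq\emptyset$.

We call $F_{i,a}=\{f\in F:f(i)=a\}$, for $a\in[K]$, a \emph{restriction} of $F$, and we attach to each instance the list
\[
\Gamma_F(i)=\{a\in[K]: s(F_{i,a})>s(F)/2\}.
\]
Let $\cG_R$ be the set of maps $\Gamma_F$ for which $F$ is nonempty and is obtained from $\cH$ by at most $\log_2s(\cH)$ restrictions. No queries are needed to construct $\cG_R$.

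\begin{lemma}\label{lem:lists}
Suppose that $K\le D$ and that $R$ has at most $r$ edges, where $r\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\Gamma\in\cG_R$, no list $\Gamma(i)$ contains both endpoints of an edge of $R$.
\item Every $f\in\cH$ is covered by some $\Gamma\in\cG_R$, meaning that $f(i)\in\Gamma(i)$ whenever $f(i)\ne*$.
\item $\log|\cG_R|\le C\sqrt{rD}\,\log^3(nD)$.
\end{enumerate}
\end{lemma}
Part (c) takes the place of the growth function bound in \cite{deng}. A sparser graph gives longer lists, but fewer maps to choose from.

\subsection{Augmentation of random constraints}\label{sec:passive}
The passive procedure queries $B$ independent uniform pairs of distinct indices. It takes $\hat y$ to be the member of a finite family of predictors with the fewest mistakes on these pairs.

If $K>D$ or $\rp=D/B$, the family consists of the classifiers $h_A$ restricted to the instances. Otherwise let
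\[
k=\min\big\{K,\lceil (B^2/(KD))^{1/3}\rceil\big\},
\]
and let $R$ join each label in $[k]$ to every other label in $[K]$. The family then consists of the predictors
\[
g_\Gamma(i,j)=\ind\{\Gamma(i)\cap\Gamma(j)\cap[k]\ne\emptyset\},\qquad\Gamma\in\cG_R .
\]
In effect, the procedure learns the $k$ largest clusters and treats all other pairs as dissimilar.

\subsection{Active query with shrinking lists}
Misplacing one instance of a cluster affects a number of pairs proportional to the size of that cluster. We therefore treat the clusters of ranks $k,\dots,2k-1$ together, for $k=1,2,4,\dots$. Each of them has relative size $\mathcal O(1/k)$, so this group can afford $k$ times as many misplaced instances as the largest cluster.

Within a group, every instance starts with at most $k$ candidate labels. To pass from $2t$ candidates to $t$, we split the labels into $t$ blocks and separate only labels in the same block. This graph has at most $k^2/t$ edges, so Lemma~\ref{lem:lists} gives complexity about $k\sqrt{D/t}$. Checking one instance against its list costs at most $2t$ queries. With the weight $1/k$, the product of these quantities is about $\sqrt{tD}\le\sqrt{KD}$ at every stage. A last step decides whether the one remaining candidate is correct.

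\section{Algorithm and implementation}\label{sec:alg}
Algorithm~\ref{alg:active} gives the active procedure for $K\le D$. When $K>D$ we use the passive procedure instead. All indices are drawn independently and uniformly from $[n]$.

\begin{algorithm}[ht]
\caption{Active metric learning with list augmentation}\label{alg:active}
Input: instances $\{\bm x_i\}$, budget $B$, number of clusters $K\le D$, confidence level $\delta$.\\
Initialization: set $L=\log(BD/\delta)$ and $b=\lfloor B/(6(1+\log_2K)^2)\rfloor$. If $b<K$, return $\hat A=0$. Otherwise set $m=\lfloor B/(2K)\rfloor$ and $\gamma=32L/m$.
\begin{enumerate}[leftmargin=*]
\item (\textit{Representatives}) Draw $m$ indices. Sort them into clusters by querying each against one representative of every cluster found so far. Name the clusters $1,2,\dots$ in decreasing order of their sample frequencies $\hat\pi_a$. Retain the labels with $\hat\pi_a\ge\gamma$.
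\item For $k=1,2,4,\dots$ up to $K$, let $J$ be the set of retained labels in $[k,2k)$, and set $\Lambda(i)=J$ for all $i$. To \emph{check} $i$ means to query it against the representatives of the labels in $\Lambda(i)$.
\begin{enumerate}[label=(\alph*)]
\item (\textit{Halving}) For $t=k/2,k/4,\dots,1$, split $J$ into $t$ possibly empty blocks of at most $k/t$ labels, and let $R$ join labels in the same block. Draw and check $\lceil b/t\rceil$ indices. Choose $\Gamma\in\cG_R$ to minimize the number of draws with $\ell_i\in\Lambda(i)\setminus\Gamma(i)$. Replace $\Lambda(i)$ by $\Lambda(i)\cap\Gamma(i)$ for all $i$. This step is skipped when $k=1$.
\item (\textit{Verification}) Let $R$ join each label in $J$ to every other label in $[K]$. Draw and check $b$ indices. Choose $\Gamma\in\cG_R$ to minimize the number of draws with $\ind\{\Lambda(i)\cap\Gamma(i)\ne\emptyset\}\ne\ind\{\ell_i\in\Lambda(i)\}$.
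\item (\textit{Trimming}) For $a\in J$, let $\tilde V_a=\{i:a\in\Lambda(i)\cap\Gamma(i)\}$. Set $\hat V_a=\tilde V_a$ if $|\tilde V_a|\le4n/k$, and $\hat V_a=\emptyset$ otherwise.
\end{enumerate}
\item (\textit{Metric learning}) Set $\hat y_{ij}=1$ if $i,j\in\hat V_a$ for some retained $a$, and $\hat y_{ij}=0$ otherwise. Return $\hat A$ from \eqref{eq:fit}.
\end{enumerate}
\end{algorithm}

The algorithm stays within its budget. Step 1 uses at most $mK\le B/2$ queries. By Lemma~\ref{lem:lists}(a), the lists have at most $t$ labels after halving stage $t$, and at most $2t$ before it. Each halving or verification stage therefore uses at most $2b+K\le3b$ queries. There are at most $(1+\log_2K)^2$ stages, so Step 2 also uses at most $B/2$ queries. The construction of $\cG_R$ and the minimization \eqref{eq:fit} are exhaustive searches, and we make no claim about running time.

\section{Theory}\label{sec:theory}
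We first bound the error of the two procedures, and then show that the bounds cannot be improved beyond logarithmic factors.

\begin{theorem}\label{thm:upper}
Assume (I), let $0<\delta<1/2$, and put $L=\log(BD/\delta)$. For either class $\cA$, with probability at least $1-\delta$ the active procedure satisfies
\[
e(\hat A)\le C\Big(\nu+\frac{DL}{n}+L^6\,\ra\Big).
\]
With probability at least $1-\delta$ the passive procedure satisfies
\[
e(\hat A)\le C\Big(\nu+\frac{DL}{n}+L^3\,\rp\Big).
\]
\end{theorem}
The full parameter count $D$ is now paid for by unlabeled instances. When $\nu=0$ and $n$ is large, the active bound improves on the rate $D/B$ of \cite{deng} by a factor $\sqrt{D/K}$, up to logarithms. The proof uses only the linear dimension of the class, so it also covers nonnegative combinations of any $D-1$ base metrics.

The next theorem shows that both the term in $n$ and the term in $B$ are necessary. From here on, $L_0=\log(BD)$.

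\begin{theorem}\label{thm:active}
For either class $\cA$ and all $n$, $K$ and $B$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If $p\ge3$, then $\Ra(n,B)\ge c\min\{1,D/n\}$. This remains true if all $n$ labels are revealed.
\item If $D\ge CL_0^8$, then $\Ra(n,B)\ge c\,\ra/L_0^8$.
\end{enumerate}
\end{theorem}
Part (a) with $n=2B$ shows that a method which sees only $B$ random labeled pairs cannot beat the rate $\min\{1,D/B\}$, even with two clusters. The gain in Theorem~\ref{thm:upper} thus requires the unlabeled instances.

We now turn to the limits of random selection.

\begin{theorem}\label{thm:passive}
For all $n$ and $K$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For diagonal metrics with $p\ge5$ and every $B$, we have $\Rp(n,B)\ge c\,\rp$.
\item For unrestricted metrics with $B\ge p^3$ and $p\ge CL_0$, we have $\Rp(n,B)\ge c\min\{K,p/L_0\}^2/B$.
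\end{enumerate}
\end{theorem}

Taking $\delta=1/(4B)$ in Theorem~\ref{thm:upper}, and using $\Rp\ge\Ra$, gives the minimax rates.

\begin{corollary}\label{cor:rates}
Up to factors bounded by a constant times a fixed power of $L_0$:
\begin{enumerate}[label=(\alph*),nosep]
\item for either class with $D\ge CL_0^8$, the risk $\Ra(n,B)$ equals $\min\{1,D/n+\ra\}$;
\item for diagonal metrics with $p\ge5$, the risk $\Rp(n,B)$ equals $\min\{1,D/n+\rp\}$.
\end{enumerate}
\end{corollary}

To read the corollary in terms of cost, take a diagonal metric with $K\le p$, enough unlabeled instances, and a target error $\epsilon$ that is at least an inverse power of $p$. Up to logarithms, the numbers of queries needed are
\[
\frac{\sqrt{Kp}}{\epsilon}\quad\text{(active)}\qquad\text{and}\qquad
\frac{\sqrt{Kp}}{\epsilon}\cdot\min\Big\{K,\frac1\epsilon,\frac pK\Big\}^{1/2}\quad\text{(passive)}.
\]
The two designs are comparable for bounded $K$, and they separate as $K$ grows. For $K\approx\sqrt p$ and $\epsilon\le1/K$, random selection needs about $p/\epsilon$ queries, so augmentation alone gains nothing, while active selection needs about $p^{3/4}/\epsilon$. For unrestricted metrics with $K=p$ and $B\ge p^3$, Theorem~\ref{thm:passive}(b) gives a similar gap, between the errors $p^2/B$ and $p^{3/2}/B$. These comparisons concern the final error of the learned metric, and they hold against every passive procedure.

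\section{Discussion}\label{sec:disc}
We have measured the separate contributions of augmentation and of active selection to metric learning. Augmentation shifts the cost of the $D$ parameters to the unlabeled sample. Active selection then brings the query cost down to $\sqrt{KD}/\epsilon$, which random selection cannot match when there are many clusters.

The results have several limitations. They concern new procedures that are not computationally efficient, and they say nothing about the convex program or the entropy criterion of \cite{deng}. The logarithmic factors are not optimized. The active lower bound requires $B\le\exp(cD^{1/8})$. For unrestricted metrics, our passive bounds match only in part of the range, for instance when $K\ge p$ and $B\ge p^3$. Finally, Theorem~1 of \cite{deng} is stated for an arbitrary training error, whereas we allow misspecification only through outliers, and lose a constant factor on $\nu$. Some restriction of this kind is necessary: Section S.5 shows that $\nu$ cannot be replaced by $\inf_Ae(A)$ in Theorem~\ref{thm:upper}.

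\section*{Supplementary Materials}
We use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item \cite[Lemma 1]{cohen} Let $\mathcal V\subseteq\R^N$ be a subspace of dimension at most $D$, and let $\theta>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $D/\theta$ of whose diagonal entries differ from $1$, such that the orthogonal projection onto $W\mathcal V$ has all diagonal entries at most $\theta$.
\item \cite[Chapters 9 and 11]{odonnell} If $Z$ is a polynomial of degree at most $d$ in independent uniform signs, or in independent standard Gaussians, then $(\E|Z|^t)^{1/t}\le(t-1)^{d/2}(\E Z^2)^{1/2}$ for $t\ge2$.
\item \cite{ast} For a class of events $U$ with growth function $S$, the empirical measure $P_N$ of $N$ independent draws satisfies
\[
\Pr\big(P(U)-P_N(U)>\sqrt{uP(U)}\text{ for some }U\big)\le4S(2N)\exp(-Nu/4),\qquad u>0.
\]
\end{enumerate}

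\subsection*{S.1\quad Proof of Lemma \ref{lem:lists}}
\begin{lemma}\label{lem:pairs}
Let $\cE$ be a set of unordered pairs of distinct indices in $[n]$. Suppose that for every $\sigma\in\{\pm1\}^n$ some $A\in\cA$ has $h_A(\bm x_i,\bm x_j)=\ind\{\sigma_i=\sigma_j\}$ for all $\{i,j\}\in\cE$. Then $|\cE|\le CD\log^2n$.
\end{lemma}
\begin{proof}
Assume $\cE\neq\emptyset$. The vectors $(\tau-\|\bm x_i-\bm x_j\|_A^2)_{\{i,j\}\in\cE}$ span a subspace $\mathcal V\subseteq\R^{\cE}$ of dimension at most $D$. Put $\xi_{ij}=\sigma_i\sigma_j$. Taking $\tau$ slightly larger than $1$ shows that for every $\sigma$ there is $\bm z\in\mathcal V$ with $\xi_{ij}z_{ij}>0$ on all of $\cE$.

Apply (F1) with $\theta=2D/|\cE|$, and let $\Pi$ be the projection onto $W\mathcal V$. At least half of the weights equal $1$, so $W\bm z\ne0$. Since
\[
\|W\bm z\|_1=\langle W\bm z,\bm\xi\rangle=\langle W\bm z,\Pi\bm\xi\rangle\le\|W\bm z\|_1\|\Pi\bm\xi\|_\infty,
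\]
we have $\|\Pi\bm\xi\|_\infty\ge1$ for every $\sigma$.

Now let $\sigma$ be uniform. The variables $\xi_{ij}$ are orthonormal. Each coordinate of $\Pi\bm\xi$ is therefore a polynomial of degree two whose second moment is a diagonal entry of $\Pi^2=\Pi$, and so is at most $\theta$. Let $t=2+\log|\cE|$. By (F2), Markov's inequality and a union bound,
\[
1=\Pr(\|\Pi\bm\xi\|_\infty\ge1)\le|\cE|\,(t\sqrt\theta)^t .
\]
This forces $t\sqrt\theta>1/3$, that is, $|\cE|<18Dt^2$.
\end{proof}

\noindent\emph{Part (a).} Let $\{a,a'\}$ be an edge of $R$. A cube contained in $F_{i,a}$ or in $F_{i,a'}$ does not use the index $i$, and it is contained in $F$. If it is contained in both, then $F$ also contains its extension by $\alpha_i=\{a,a'\}$. Hence $s(F)\ge s(F_{i,a})+s(F_{i,a'})$, and $a,a'$ cannot both lie in $\Gamma_F(i)$.

\medskip\noindent\emph{Part (b).} Start with $F=\cH$. As long as some $i$ has $f(i)\ne*$ and $f(i)\notin\Gamma_F(i)$, replace $F$ by $F_{i,f(i)}$. Each replacement at least halves $s(F)$. It also keeps $f$ in $F$, so $s(F)\ge1$ throughout. The process stops after at most $\log_2s(\cH)$ steps, and then $\Gamma_F$ covers $f$.

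\medskip\noindent\emph{Part (c).} We claim that every cube contained in $\cH$ has $|I|\le d$, where $d=C\sqrt{rD}\log(nD)$.

Suppose first that $r\le D$. Let $q_\alpha$ be the number of $i\in I$ with $\alpha_i=\alpha$, and let $\cE$ consist of the pairs $\{i,j\}\subseteq I$ with $\alpha_i=\alpha_j$. Given $\sigma$, choose the smaller endpoint of $\alpha_i$ when $\sigma_i=1$ and the larger one otherwise. This choice is realized in $\cH$, so Lemma~\ref{lem:pairs} applies to $\cE$. By the Cauchy--Schwarz inequality,
\[
|I|\le r+\sum_\alpha(q_\alpha-1)_+\le r+\Big(r\sum_\alpha q_\alpha(q_\alpha-1)\Big)^{1/2}=r+\sqrt{2r|\cE|}\le d .
\]

Suppose next that $r>D$. By \eqref{eq:sauer}, the metrics induce at most $n^{2D}$ partitions of $I$, and each can be labeled in at most $K^K$ ways. Thus $2^{|I|}\le K^Kn^{2D}$. Since $K\le D<r$, this again gives $|I|\le d$.

It follows that $s(\cH)\le(1+nK^2)^d$. A restriction can be chosen in $nK$ ways, so $|\cG_R|\le(1+nK)^{\log_2s(\cH)}$. This proves (c).\qed

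\subsection*{S.2\quad Proof of Theorem \ref{thm:upper}}
Until the last step, $n\le BD$ is the number of instances used, so that $\log(nD)\le2L$. Call $i$ \emph{clean} if $(\bm x_i,\ell_i)\in G$, and let $\nu_n$ be the fraction of indices that are not clean. Let $f^*(i)=\ell_i$ for clean $i$, and $f^*(i)=*$ otherwise. Almost surely $f^*\in\cH$, however the clusters are named.

Let $\mu$ be the uniform measure on $[n]$, and $\mu_2$ the uniform measure on ordered pairs of distinct indices. Put $V_a=\{i:\ell_i=a\}$ and $\pi_a=\mu(V_a)$.

We use one consequence of the Chernoff bounds repeatedly. Let $\mathcal U$ be a finite family of events, and let $\hat U$ be a member that contains the fewest of $N$ independent draws. With probability at least $1-\delta'$, the empirical and true probabilities of every $U\in\mathcal U$ are each at most twice the other plus $C\log(2|\mathcal U|/\delta')/N$. In that case
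\begin{equation}\label{eq:select}
\Pr(\hat U)\le4\min_{U\in\mathcal U}\Pr(U)+C\log(2|\mathcal U|/\delta')/N .
\end{equation}
We apply \eqref{eq:select} conditionally on the data and on all earlier stages. The passive procedure needs it once, and Algorithm~\ref{alg:active} needs it at most $(1+\log_2K)^2$ times. We can therefore make the total failure probability at most $\delta/4$ with $\log(2/\delta')\le CL$.

\medskip\noindent\emph{Step 1: the passive labels.} We show that
\begin{equation}\label{eq:pas}
\mu_2(\hat y\ne y)\le C(\nu_n+L^3\rp).
\end{equation}
We may assume $\rp<1$. If the family consists of the $h_A$, it has at most $n^{2D}$ members, and $h_{A^*}$ has $\mu_2$-error at most $2\nu_n$. Then \eqref{eq:select} gives \eqref{eq:pas}.

Otherwise put $\rho=\sqrt{KD}/B$, so that $\rho<1$ and $\rp=\min\{\sqrt K\rho,\rho^{2/3}\}$. Name the clusters in decreasing order of size, and let $\Gamma$ cover $f^*$. For clean $i$, Lemma~\ref{lem:lists}(a) gives $\Gamma(i)\cap[k]=\{\ell_i\}\cap[k]$. The error of $g_\Gamma$ is thus at most
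\[
2\nu_n+\sum_{a>k}\pi_a^2\le2\nu_n+\ind\{k<K\}/k .
\]
The graph has at most $kK$ edges, so \eqref{eq:select} and Lemma~\ref{lem:lists}(c) give
\[
\mu_2(\hat y\ne y)\le C\big(\nu_n+\ind\{k<K\}/k+\sqrt k\,\rho L^3\big).
\]
Here $k=\min\{K,\lceil\rho^{-2/3}\rceil\}$, so $\sqrt k\rho\le\sqrt2\,\rp$. If $k<K$, then also $1/k\le\rho^{2/3}=\rp$. This proves \eqref{eq:pas}.

\medskip\noindent\emph{Step 2: the active labels.} We show that
\begin{equation}\label{eq:act}
\mu_2(\hat y\ne y)\le C(\nu_n+L^6\ra).
\end{equation}
For $K>D$ this follows from Step 1. If $K\le D$ and $b<K$, then $L^6\ra\ge c$ and the theorem is trivial. So assume $K\le D$ and $b\ge K$.

A cluster with $\pi_a>\gamma$ has $\hat\pi_a\ge\pi_a/2$ except with probability $\exp(-m\gamma/8)=\exp(-4L)$. Hence, with probability at least $1-\delta/4$, every retained label has $\pi_a\le2\hat\pi_a\le2/a$, and every other label has $\pi_a\le2\gamma$.

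Fix $k$ and its group $J$. At halving stage $t$, the indices whose correct label is removed from their list form the set $\{i:\ell_i\in\Lambda(i)\setminus\Gamma(i)\}$. If $\Gamma$ covers $f^*$, this set contains no clean index. The graph has at most $k^2/t$ edges. By \eqref{eq:select}, the set corresponding to the chosen $\Gamma$ has measure at most
\[
4\nu_n+C\,\frac{k\sqrt{D/t}\,L^3}{b/t}=4\nu_n+C\,\frac{k\sqrt{tD}\,L^3}{b}.
\]
Summing over $t$, the lists at the end of the halving satisfy
\begin{equation}\label{eq:lost}
\mu\{i:\ell_i\in J\setminus\Lambda(i)\}\le4\nu_n\log_2k+Ck\sqrt{KD}\,L^3/b .
\end{equation}

Each list now has at most one label. Put
\[
T=\{i:\ell_i\in\Lambda(i)\},\qquad T_\Gamma=\{i:\Lambda(i)\cap\Gamma(i)\ne\emptyset\}.
\]
If $\Gamma$ covers $f^*$ for the verification graph, then $\Gamma(i)\cap J=\{\ell_i\}\cap J$ for clean $i$, and so $\mu(T_\Gamma\triangle T)\le\nu_n$. This graph has at most $kK$ edges. The chosen $\Gamma$ therefore satisfies
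\begin{equation}\label{eq:verify}
\mu(T_\Gamma\triangle T)\le4\nu_n+C\sqrt{kKD}\,L^3/b .
\end{equation}
The sets $\tilde V_a\setminus V_a$, $a\in J$, are disjoint and lie in $T_\Gamma\setminus T$. The sets $V_a\setminus\tilde V_a$ are disjoint and lie in the union of $T\setminus T_\Gamma$ and the set in \eqref{eq:lost}. With $\Delta_a=\mu(\tilde V_a\triangle V_a)$, we obtain
\begin{equation}\label{eq:group}
\sum_{a\in J}\Delta_a\le4\nu_n(1+\log_2k)+Ck\sqrt{KD}\,L^3/b .
\end{equation}

We next pass from instances to pairs. For $a\in J$ we have $\pi_a\le2/k$, and we claim that
\[
(\mu\otimes\mu)\big((\hat V_a\times\hat V_a)\triangle(V_a\times V_a)\big)\le8\Delta_a/k .
\]
If $\tilde V_a$ is kept, the left side is at most $2\max\{\mu(\tilde V_a),\pi_a\}\Delta_a\le8\Delta_a/k$. If it is discarded, then $\Delta_a\ge2/k$, and the left side equals $\pi_a^2\le2\Delta_a/k$.

The labels that are not retained contribute at most $\sum\pi_a^2\le2\gamma$. Since $\mu_2\le2\,\mu\otimes\mu$, summing \eqref{eq:group} with weights $8/k$ over $k=1,2,4,\dots$ gives
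\[
\mu_2(\hat y\ne y)\le C\big(\gamma+\nu_n+\sqrt{KD}\,L^4/b\big).
\]
Finally, $b\ge cB/L^2$ and $\gamma\le CKL/B\le C\sqrt{KD}\,L/B$. This proves \eqref{eq:act}.

\medskip\noindent\emph{Step 3: the metric.} Let $e_n(A)=\mu_2(h_A\ne y)$. By \eqref{eq:fit} and the triangle inequality,
\begin{equation}\label{eq:triangle}
e_n(\hat A)\le e_n(A^*)+2\mu_2(\hat y\ne y)\le2\nu_n+2\mu_2(\hat y\ne y).
\end{equation}
By the Chernoff bound, $\nu_n\le2\nu+CL/n$ with probability at least $1-\delta/4$.

To handle the dependence among pairs we use Hoeffding's averaging argument \cite{hoeffding}. Each permutation $\varpi$ of $[n]$ groups consecutive indices into $N=\lfloor n/2\rfloor$ independent pairs. Let $e_\varpi(A)$ be the error on these pairs, and let $Z_\varpi=\sup_A\{e(A)-2e_\varpi(A)\}$. If $e(A)-2e_\varpi(A)>u>0$, then
\[
e(A)-e_\varpi(A)>(e(A)+u)/2\ge\sqrt{u\,e(A)} .
\]
By (F3) and \eqref{eq:sauer}, $\Pr(Z_\varpi>u)\le4(n+1)^D\exp(-Nu/4)$. Integrating gives
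\[
\E\exp(NZ_\varpi/8)\le1+4(n+1)^D .
\]
Since $e_n$ is the average of the $e_\varpi$, Jensen's inequality gives the same moment bound for $\sup_A\{e(A)-2e_n(A)\}$. Hence, with probability at least $1-\delta/4$,
\[
e(A)\le2e_n(A)+CDL/n\quad\text{for all }A\in\cA .
\]
We combine this with \eqref{eq:triangle} and with \eqref{eq:pas} or \eqref{eq:act}. If the sample was truncated to $BD$ instances, then $DL/n=L/B\le L\ra$, and this term is absorbed in the last term of the bound.\qed

\subsection*{S.3\quad Proof of Theorem \ref{thm:active}}
\emph{Part (a).} Let $\bm e_0,\dots,\bm e_{p-1}$ be the standard basis. In the diagonal case, consider the pairs $(\bm v,E)=(\bm e_i,\bm e_i\bm e_i^\top)$ with $i\ge1$. In the unrestricted case, consider
\[
(\bm v,E)=\big((\bm e_i+\bm e_{i'})/\sqrt2,\ \bm e_i\bm e_{i'}^\top+\bm e_{i'}\bm e_i^\top\big),\qquad1\le i<i'.
\]
Enumerate these pairs as $(\bm v_j,E_j)$, $j\in[N]$, where $N\ge cD$. The unit vectors $\bm w_j=\sqrt{0.99}\,\bm e_0+0.1\,\bm v_j$ satisfy $\bm w_j^\top E_{j'}\bm w_j=0.01\cdot\ind\{j=j'\}$.

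For $\sigma\in\{\pm1\}^N$, let $A_\sigma=I+\eta\sum_j\sigma_jE_j$, with $\eta>0$ so small that $I/2\preceq A_\sigma\preceq2I$. Then
\[
\|\bm w_j\|_{A_\sigma}^2=1+0.01\eta\sigma_j,\qquad\|\bm w_j-\bm w_{j'}\|_{A_\sigma}<1<\|\bm w_j+\bm w_{j'}\|_{A_\sigma}.
\]
Let $P_\sigma$ have one atom of mass $\omega=1/(2\max\{n,N\})$ for each $j$. This atom is $\bm w_j$ with label $1$ if $\sigma_j=-1$, and $-\bm w_j$ with label $2$ if $\sigma_j=1$. The remaining mass, at least $1/2$, is at the origin with label $1$. The display shows that $e(A_\sigma)=0$.

Every metric has $h_A(\bm 0,\bm w_j)=h_A(\bm 0,-\bm w_j)$. It therefore misclassifies the pair formed by the origin and atom $j$ for exactly one value of $\sigma_j$. Draw $\sigma$ uniformly. Atom $j$ is absent from the sample with probability at least $1-n\omega\ge1/2$, and on this event $\sigma_j$ is independent of $\hat A$. The pair has probability at least $\omega$, counting both orders. Hence
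\[
\E\,e(\hat A)\ge N\omega/4=\min\{1,N/n\}/8 .
\]

\medskip
For part (b) we first show that a few small clusters can be planted among many Gaussian points.

\begin{lemma}\label{lem:plant}
Let $M\le100\max\{B,D\}$ and $L_0\ge1$. Let $Q=c_1\sqrt D/L_0^4$, where $c_1$ is a sufficiently small absolute constant, and suppose that $Q\ge1$. Fix labels $\ell_1,\dots,\ell_M\in\{0,1,\dots,k\}$ such that the counts $q_a=|\{u:\ell_u=a\}|$ satisfy $\sum_{a\ge1}q_a^2\le Q^2$. If $\bm z_1,\dots,\bm z_M$ are independent standard Gaussian vectors in $\R^p$, then with probability at least $0.98$ some $A\in\cA$ has $h_A(\bm z_u,\bm z_v)=\ind\{\ell_u=\ell_v\}$ for all $u,v$.
\end{lemma}
\begin{proof}
Let $\kappa=1$ in the diagonal case and $\kappa=p$ in the unrestricted case, so that $p^2\ge p\kappa\ge D/2$. All sums over $a$ run over $1,\dots,k$. Put $\bm\phi_a=\sum_{u:\ell_u=a}\bm z_u$. Let $Y_a$ be $\bm\phi_a\bm\phi_a^\top$ in the unrestricted case, and its diagonal part in the diagonal case. Define
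\[
A=\sum_a(Y_a-q_aI)+\lambda I,\qquad\lambda=Q\sqrt{6\kappa\log(100p)} .
\]

\emph{Positivity.} We have $Y_a\succeq0$, $\E Y_a=q_aI$ and $\E Y_a^2=(\kappa+2)q_a^2I\preceq3\kappa q_a^2I$. Since $\exp(-y)\le1-y+y^2/2$ for $y\ge0$,
\[
\E\exp\{\beta(q_aI-Y_a)\}\preceq\exp(3\kappa\beta^2q_a^2/2)\,I\qquad(\beta>0).
\]
As in \cite{aw}, repeated use of the Golden--Thompson inequality $\tr\exp(X+X')\le\tr(\exp X\exp X')$ gives
\[
\E\tr\exp\Big\{\beta\sum_a(q_aI-Y_a)\Big\}\le p\exp(3\kappa\beta^2Q^2/2).
\]
Markov's inequality with $\beta=\lambda/(3\kappa Q^2)$ shows that $A\succeq0$ except with probability $p\exp\{-\lambda^2/(6\kappa Q^2)\}=0.01$.

\emph{Distances.} Fix $u\ne v$. Put $\bm w=\bm z_u-\bm z_v$, $d_a=\ind\{\ell_u=a\}-\ind\{\ell_v=a\}$ and $\chi=\sum_ad_a^2$. Then $\chi=0$ if $\ell_u=\ell_v$, and $\chi\in\{1,2\}$ otherwise. Splitting the coordinates into blocks of size $\kappa$ writes $Z=\bm w^\top A\bm w$ as a sum of $p/\kappa$ independent copies of
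\[
Z'=\sum_a\big(\langle\bm\phi_a,\bm w\rangle^2-q_a\|\bm w\|^2\big)+\lambda\|\bm w\|^2,
\]
where the vectors now lie in $\R^\kappa$.

Let $X=\|\bm w\|^2$, which is twice a chi-squared variable with $\kappa$ degrees of freedom. The Gaussian vectors $\bm\phi_a-d_a\bm w/2$ are jointly independent of $\bm w$. Hence $\langle\bm\phi_a,\bm w\rangle=d_aX/2+\sqrt X g_a$, where $\bm g$ is a centered Gaussian vector independent of $X$, with covariance $\Sigma=\mathrm{diag}(q_a)-\bm d\bm d^\top/2$. Expanding,
\[
Z'=\chi X^2/4+X^{3/2}\langle\bm d,\bm g\rangle+X(\|\bm g\|^2-\tr\Sigma)+(\lambda-\chi/2)X .
\]
The two middle terms have mean zero. Since $\E X=2\kappa$ and $\E X^2=4\kappa(\kappa+2)$, summing over the blocks gives
\[
\E Z=2p\lambda+\chi\,p(\kappa+1).
\]
As $0\preceq\Sigma\preceq\mathrm{diag}(q_a)$, we have $\mathrm{Var}\langle\bm d,\bm g\rangle\le2Q$ and $\mathrm{Var}\|\bm g\|^2=2\tr\Sigma^2\le2Q^2$. The four terms of $Z'$ thus have standard deviations at most $C\kappa^{3/2}$, $C\kappa^{3/2}\sqrt Q$, $C\kappa Q$ and $C\kappa Q\sqrt{L_0}$. Multiplying their sum by $\sqrt{p/\kappa}$ gives
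\[
\frac{\sqrt{\mathrm{Var}\,Z}}{p\kappa}\le C\Big(\sqrt{\frac Qp}+Q\sqrt{\frac{L_0}{p\kappa}}\Big)\le\frac{C\sqrt{c_1}}{L_0^2}.
\]

The variable $Z$ is a polynomial of degree four in Gaussians. Apply (F2) with $t=\log(100M^2)\le CL_0$ and take a union bound. With probability at least $0.99$, every pair $u\neq v$ satisfies
\[
|Z-\E Z|\le3t^2\sqrt{\mathrm{Var}\,Z}\le p\kappa/3,
\]
provided $c_1$ is small. Dividing $A$ by $2p\lambda+p(\kappa+1)/2$ gives the required metric.
\end{proof}

\noindent\emph{Part (b).} Take $Q$ from Lemma~\ref{lem:plant}. The condition $D\ge CL_0^8$ ensures that $Q\ge1500$ and $L_0\ge1$. Set
\[
k=\min\{K-1,\lfloor Q^2/200\rfloor\},\qquad q=\frac{Q}{\sqrt{200k}}\ge1,\qquad S=kq,\qquad M=100\max\{B,\lceil S\rceil\}.
\]
Then $100\le S\le D$ and $S\ge c\min\{\sqrt{KD},D\}/L_0^8$.

Draw $M$ independent standard Gaussian atoms. Independently, call each atom \emph{special} with probability $S/M\le0.01$. A special atom receives a uniform label in $[k]$, and the others receive label $0$, so at most $K$ labels occur. Let $P$ be uniform on the labeled atoms. We have
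\[
\E\sum_{a\ge1}q_a^2\le k(q^2+q)\le Q^2/100 .
\]
By Markov's inequality and Lemma~\ref{lem:plant}, $P$ satisfies (I) with $\nu=0$ with probability at least $0.97$. With probability at least $0.9$, at most $M/10$ atoms are special.

Run any active procedure, and at each query reveal the labels of both atoms involved. At least $M-2B\ge M/2$ atoms remain untouched. Condition on the positions of the atoms, the unlabeled sample, the randomness of the procedure and the revealed labels. Then $\hat A$ is fixed, and the untouched labels are still independent with their original distribution.

Call an atom \emph{central} if $h_{\hat A}$ declares it similar to at least $M/2$ atoms. Call it \emph{wrong} if it is both central and special, or neither. The untouched atoms are wrong independently, each with probability at least $S/M$. By the Chernoff bound, at least $S/4$ atoms are wrong, except with probability $\exp(-S/16)<0.01$.

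When at most $M/10$ atoms are special, each wrong atom is misclassified against at least $0.4M$ atoms. So with probability greater than $1/2$, the distribution $P$ satisfies (I) with $\nu=0$ and $e(\hat A)\ge S/(10M)$. Averaging over $P$ gives
\[
\Ra(n,B)\ge S/(20M)\ge c\min\{1,S/B\}\ge c\,\ra/L_0^8 .
\]
This completes the proof.\qed

\subsection*{S.4\quad Proof of Theorem \ref{thm:passive}}
Both parts use the same random labeling. Fix positive integers $k\le k'$ and $q$ with $k+k'\le K$. Each atom $u$ has a set $\Lambda_u$ of possible labels. For each $a\in[k]$ there is one \emph{anchor}, with $\Lambda_u=\{a\}$. For each $a\in[k]$ and $a'\in\{k+1,\dots,k+k'\}$ there are $q$ \emph{free} atoms, with $\Lambda_u=\{a,a'\}$.

Each of the $N=kk'q$ free atoms has mass $\omega=\min\{1/(2N),k/(8B)\}$, and the anchors share the remaining mass equally. The labels $\ell_u$ are independent and uniform on $\Lambda_u$.

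\begin{lemma}\label{lem:blind}
If the positions of the atoms are independent of their labels, then every passive procedure has $\E\,e(\hat A)\ge\min\{1/(8k),N/(32B)\}$.
\end{lemma}
\begin{proof}
For each label, the atoms that may carry it have total mass at most $1/k$. Fix a free atom $u$ with $\Lambda_u=\{a,a'\}$, where $a\le k$. The answer to a query can depend on $\ell_u$ only if one instance is $u$ and the other is an atom $v$ with $\Lambda_v\cap\Lambda_u\ne\emptyset$. The index pairs are independent of the data, so this happens for some query with probability at most $B\cdot2\omega\cdot2/k\le1/2$.

This event is independent of the labels. When it fails, $\ell_u$ is independent of $\hat A$, so the pair formed by $u$ and anchor $a$ is misclassified with probability $1/2$. That pair has probability at least $\omega/k$, counting both orders. Summing over $u$ gives $\E\,e(\hat A)\ge N\omega/(4k)$.
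\end{proof}

\noindent\emph{Part (a).} Suppose that $5kk'q^2\le p$. We place the atoms so that every possible labeling is separated by a diagonal metric. A feature is specified by its vector of values on the atoms. Let $\bm\delta_u$ be the indicator of atom $u$, let $\bm\psi_a$ be the indicator of $\{v:a\in\Lambda_v\}$, and let $T$ be large. We use three types of features:
\begin{enumerate}[label=(\roman*),nosep]
\item $\bm\delta_u$, for each atom $u$;
\item $T\bm\delta_u+\bm\psi_a/T$, for each atom $u$ and each $a\in\Lambda_u$;
\item $\bm\delta_u-\bm\delta_v$, for each unordered pair of distinct free atoms with $\Lambda_u=\Lambda_v$.
\end{enumerate}
There are at most $2N+3N+N(q-1)/2\le5Nq\le p$ features. Any remaining coordinates are set to zero.

Given the labels, put weight $1$ on the features (ii) with $a=\ell_u$ and on the features (iii) with $\ell_u\ne\ell_v$. Put weight $0$ on the other features of these two types. The weighted inner product of distinct atoms $u,v$ is then
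\[
\ind\{\ell_u\in\Lambda_v\}+\ind\{\ell_v\in\Lambda_u\}-\ind\{\Lambda_u=\Lambda_v,\ \ell_u\ne\ell_v\}+\mathcal O(N/T^2).
\]
The leading part equals $2$ if $\ell_u=\ell_v$. Otherwise it is at most $1$, because the first two indicators can then both equal $1$ only if $\Lambda_u=\Lambda_v$.

The features (i) do not affect these inner products. Choose their nonnegative weights so that all atoms have the same squared norm $H\ge2$. For large $T$, a squared distance is below $2H-3$ for similar pairs and above it for dissimilar pairs. Rescaling gives a diagonal metric with zero error, so Lemma~\ref{lem:blind} bounds $\Rp$ from below.

It remains to choose the parameters. With $p_0=\lfloor p/5\rfloor\ge cD$, take
\[
k=\min\{\lfloor K/2\rfloor,\lfloor\sqrt{p_0}\rfloor,\lceil1/\rp\rceil\},\qquad k'=\min\{\lfloor K/2\rfloor,\lfloor p_0/k\rfloor\},\qquad q=\big\lfloor\sqrt{p_0/(kk')}\big\rfloor .
\]
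These values are admissible. They satisfy $1/k\ge\rp/2$ and
\[
N\ge\tfrac12\sqrt{kk'p_0}\ge c\min\{\sqrt{kKD},D\}.
\]
Since $D/B\ge\rp$, it suffices to check that $\sqrt{kKD}/B\ge c\,\rp$. There are three cases.
\begin{itemize}[nosep]
\item If $k=\lfloor K/2\rfloor$, the left side is at least $cK\sqrt D/B$.
\item If $k=\lfloor\sqrt{p_0}\rfloor$, then $K\ge k\ge c\sqrt D$, and the left side is at least $cD/B$.
\item If $k=\lceil1/\rp\rceil$, the claim follows from $\sqrt{KD}/B\ge\rp^{3/2}$.
\end{itemize}

\medskip\noindent\emph{Part (b).} Take $q=1$ and $k=k'=\min\{\lfloor K/2\rfloor,\lfloor c_2p/L_0\rfloor\}\ge1$, with $c_2$ a small constant. Put $p'=p-2k\ge p/2$. Atom $u$ is placed at $(\bm y_u,\bm g_u)\in\R^{2k}\times\R^{p'}$. Anchor $a$ has $\bm y_u=2\bm e_a$ and $\bm g_u=\bm 0$. The free atom with $\Lambda_u=\{a,a'\}$ has $\bm y_u=\bm e_a+\bm e_{a'}$, and $\bm g_u$ has independent uniform entries $\pm1/\sqrt{p'}$.

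Let $\Phi=\sum_u\bm e_{\ell_u}\bm g_u^\top$. For a free atom $v$, condition on $\bm g_v$ and on the labels. Each coordinate of $\Phi\bm g_v-\bm e_{\ell_v}$ is then a sum of at most $kp'$ independent symmetric terms $\pm1/p'$. By Hoeffding's inequality, $\|\Phi\bm g_v-\bm e_{\ell_v}\|_\infty\le0.1$ for all free $v$, except with probability
\[
4k^3\exp\{-p'/(200k)\}\le1/(64B).
\]

On this event, consider the metric $\|(\bm y,\bm g)\|_A=\|\bm y+\eta\Phi\bm g\|$. As $\eta\to0$, the squared distance between distinct atoms is
\[
\|\bm y_u-\bm y_v\|^2+2\eta\langle\bm y_u-\bm y_v,\Phi\bm g_u-\Phi\bm g_v\rangle+\mathcal O(\eta^2).
\]
If $\Lambda_u\cap\Lambda_v=\emptyset$, the first term is at least $4$. Otherwise $\Lambda_u\cap\Lambda_v=\{a\}$ for some $a$, and the first term equals $2$. In that case the inner product is within $0.4$ of $\ind\{\ell_u\ne a\}+\ind\{\ell_v\ne a\}$ if both atoms are free. It is within $0.2$ of $2\cdot\ind\{\ell_u\ne a\}-1$ if $v$ is the anchor. So it is at most $0.4$ for similar pairs and at least $0.6$ for dissimilar pairs.

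For small $\eta>0$, the threshold $2+\eta$ therefore separates the clusters, and (I) holds with $\nu=0$. Since $B\ge k^3$, Lemma~\ref{lem:blind} gives an average error of at least $k^2/(32B)$. Subtracting the failure probability leaves $\Rp(n,B)\ge k^2/(64B)$.\qed

\subsection*{S.5\quad Misspecification at the level of pairs}
Take the vectors $\bm w_j$ and the metrics $A_\sigma$ from the proof of Theorem~\ref{thm:active}(a), and fix $0<\zeta\le1/2$. Place mass $\zeta/N$ at each $\bm w_j$, with label $1$ if $\sigma_j=-1$ and label $2$ otherwise. Place the remaining mass at the origin with label $1$. The metric $A_\sigma$ is correct on all pairs involving the origin, so $\inf_Ae(A)\le\zeta^2$.

A procedure with $B=\lfloor N/4\rfloor$ queries leaves at least half of the $\bm w_j$ untouched. For uniform $\sigma$, its expected error is at least $(1-\zeta)\zeta/2\ge\zeta/4$, whatever the value of $n$. On the other hand, for $K=2$ and $\delta=1/(4B)$, the terms $DL/n$ and $L^6\ra$ tend to zero as $D\to\infty$ with $n\ge BD$. For a small fixed $\zeta$, this contradicts any version of Theorem~\ref{thm:upper} with $\inf_Ae(A)$ in place of $\nu$.

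\end{document}
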